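# Sequential Change Detection under Markov Setup with Unknown Dependence between Pre-change and Post-change Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A CUSUM test built from an empirical estimate and a universal code is known to approach the optimal delay $\log\gamma/D$ when the pre-change and post-change Markov sources are independent, $D$ being their divergence rate. We determine how much of this survives unknown dependence, for finite-alphabet first-order sources with positive transition probabilities. Under arbitrary dependence, with false alarm probability at most $1/\gamma$ at each time, the optimal Pollak delay of a test that tosses $r$ fair coins is asymptotic to $\max\{\log\gamma/D,(\log\gamma-r)/B\}$, where $B<D$ is the Rényi divergence rate of order $1/2$. If the false alarm bound is conditional on no earlier alarm, every test with a finite random seed has delay at least $\gamma$, while a random threshold restores $\log\gamma/D$. Under Lorden's criterion, when one unknown stationary $K$-state Markov chain drives both sources, the delay $\log\gamma/D$ is attainable if and only if $K=o(\log\gamma)$.

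## I. Introduction

A change detector watches a stream that switches from one source to another. It must react quickly while keeping the mean time to a false alarm at order $\gamma$ or more.

Page proposed the CUSUM test [1]. Lorden [2] and Pollak [3] gave the two standard minimax definitions of delay, and for memoryless sources both lead to the value $\log\gamma/D$. Bansal and Papantoni-Kazakos [4] treated sources with memory that are independent of each other. Lai [5] allowed the post-change observations to depend on the past, as do Pergamenchtchikov and Tartakovsky [6] and the works on hidden Markov models [7], [8]. In these works the dependence is part of a specified model.

Jacob and Bansal [9] replaced the post-change likelihood by a universal code, and Srivastava and Bansal [10] studied this test under Lai's false alarm criterion. Malik and Bansal [11] added an empirical estimate of the pre-change distribution. Gulaguli, Singh and Bansal [12] carried that test over to mutually independent Markov sources. They proposed weakening the independence assumption and working under Lai's criteria.

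In this paper we find how far one can go in these two directions. We take first-order Markov sources with positive transition probabilities and leave their joint law unknown.

1. Under arbitrary dependence, Pollak's delay and Lai's false alarm constraint, the best deterministic test has delay asymptotic to $\log\gamma/B$, where $B$ is the Rényi divergence rate of order $1/2$. The loss $D/B$ always exceeds one and can be arbitrarily large. Theorem 1 gives the exact first-order delay for every number of fair coin tosses. To first order, $(1-B/D)\log\gamma$ tosses are necessary and sufficient to remove the loss.
2. Under the conditional form of this constraint the gap is exponential. A test with a finite seed cannot beat a geometric alarm that ignores the data, while one exponential random variable suffices for the delay $\log\gamma/D$ (Theorem 2).
3. Under Lorden's criterion, suppose both sources are functions of one stationary Markov chain with $K$ states, where $|\mathcal X|^2\le K\le\gamma$ and $\mathcal X$ is the alphabet. The optimal delay has order $\log\gamma+K$. It is asymptotic to $\log\gamma/D$ exactly when $K=o(\log\gamma)$. No mixing condition is placed on the chain (Theorem 3).

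The lower bounds hold for tests that know both sources. The matching tests know neither and use $n_0$ training samples, with $n_0/\log\gamma\to\infty$. In item 3 their delay is conditional on a typical training sequence. The joint laws in items 1 and 2 need not be jointly stationary.

Randomization has appeared in change detection before. Pollak [3] randomizes the initial value of his statistic, and Tajer [13] describes randomized tests by their survival probability given the data, a quantity we also use. In those independent models, randomization does not affect the first-order delay. Random thresholds are used for privacy in [14]. Our use of them is close to the principle of [15] that noise limits what an outcome reveals about the data.

Section II gives the model and the criteria. Section III defines three tests and studies them before and after the change. Section IV contains the lower bounds and the theorems, and Section V concludes.

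## II. Preliminaries

Let $\mathcal X$ be a finite alphabet. Logarithms are to base 2. Throughout, $\mu_0\neq\mu_1$ are stationary first-order Markov sources with positive transition probabilities $\mu_i(a|b)$. Let $\tilde\mu_1(a|b)$ be the transition probabilities of the time reversal of $\mu_1$. Fix $p>0$ smaller than all transition probabilities of $\mu_0$, $\mu_1$ and $\tilde\mu_1$. For every $v\in\mathcal X^n$ and every past $x$,

$$p^n\le\mu_i(v|x)\le(1-p)^n,\qquad p\,\mu_i(v)\le\mu_i(v|x)\le\mu_i(v)/p.\tag{1}$$

The past may be empty. Constants, and the meaning of "large $\gamma$", may depend on $\mu_0$ and $\mu_1$, but never on their joint law.

We use Hoeffding's inequality for Markov chains [16] in the following form. For a stationary Markov source with positive transition probabilities and a function $f$ on $\mathcal X^2$, there are $C,c>0$ such that, for all $n$ and all $\theta>0$,

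$$P\Big(\Big|\sum_{i=2}^n\big(f(X_{i-1},X_i)-Ef\big)\Big|\ge n\theta\Big)\le Ce^{-cn\theta^2}.\tag{2}$$

Write $D(\cdot\|\cdot)$ for the divergence rate and put $D=D(\mu_1\|\mu_0)$. Let $\rho$ be the Perron eigenvalue of the matrix $\big[\sqrt{\mu_0(a|b)\mu_1(a|b)}\big]_{b,a}$. The Rényi divergence rate of order $1/2$ [17] is

$$B=-2\log\rho.\tag{3}$$

**Lemma 1:** We have $0<B<D$ and

$$\sum_{v\in\mathcal X^n}\sqrt{\mu_0(v)\mu_1(v)}=O(2^{-nB/2}).\tag{4}$$

There is a stationary Markov source $Q$ with positive transition probabilities such that $D(Q\|\mu_0)+D(Q\|\mu_1)=B$.

*Proof:* Let $f$ be a positive right eigenvector for $\rho$, and put $Q(a|b)=\sqrt{\mu_0(a|b)\mu_1(a|b)}\,f(a)/(\rho f(b))$. By telescoping, $\mu_0(v)\mu_1(v)$ and $2^{-nB}Q(v)^2$ agree up to constant factors. This gives (4) and, for every stationary Markov source $\nu$,

$$D(\nu\|\mu_0)+D(\nu\|\mu_1)=B+2D(\nu\|Q).$$

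Taking $\nu=Q$ gives the last claim. It also gives $B>0$, since $Q$ cannot equal both sources. Taking $\nu=\mu_1$ gives $D>B$ unless $Q=\mu_1$. In that case $\mu_0(v)=O(2^{-nB}\mu_1(v))$, which is impossible on summing over $v$. ∎

For memoryless binary sources with $\mu_1$ uniform and $\mu_0(1)\to0$, we have $B\le1$ and $D\to\infty$.

**Model:** A *coupling* is any joint law of two processes $(U_t)_{t\in\mathbb Z}\sim\mu_0$ and $(V_t)_{t\in\mathbb Z}\sim\mu_1$. It is a *$K$-state coupling* if $(U_t,V_t)$ is a function of $Z_t$ for some stationary Markov chain $Z$ with at most $K$ states. The independent coupling has $|\mathcal X|^2$ states.

If the change point is $m\ge1$, we observe $X_t=U_t$ for $1-n_0\le t<m$ and $X_t=V_t$ for $t\ge m$. The symbols $X_{1-n_0}^0$ form the training sequence. We write $P_m,E_m$ in this case and $P_0,E_0$ when there is no change.

A test is a stopping time $T\ge1$ that may use a random *seed* $\xi$, independent of $(U,V)$. It *tosses $r$ coins* if $\xi$ is uniform on $2^r$ values, so $r=0$ means that it is deterministic. We put $s_m=P_0(T\ge m)=P_m(T\ge m)$.

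**Criteria:** For $\gamma>1$, define

$$\begin{aligned}S_\gamma&=\{T:E_0T\ge(1+\gamma)/2\},\\ S_\gamma^{\rm loc}&=\{T:P_0(T=n)\le1/\gamma\ \text{ for all }n\},\\ S_\gamma^{\rm cond}&=\{T:P_0(T=n)\le s_n/\gamma\ \text{ for all }n\}.\end{aligned}\tag{5}$$

Then $S^{\rm cond}_\gamma\subset S^{\rm loc}_\gamma\subset S_\gamma$. The class $S_\gamma$ is the one used in [12]. The other two are the constraints of Lai [5] and Tartakovsky [18] with a window of length one. See [19] for reasons to constrain more than the mean.

Pollak's delay under arbitrary dependence is

$$\Delta(T)=\sup_{\text{couplings}}\ \sup_{m:\,s_m>0}E_m[T-m+1\mid T\ge m].\tag{6}$$

For a deterministic test, Lorden's delay under $K$-state dependence is

$$\overline E_K(T)=\sup_{K\text{-state couplings}}\ \sup_{m\ge1}\ \operatorname{ess\,sup}E_m\big[(T-m+1)^+\mid X_{1-n_0}^{m-1}\big].\tag{7}$$

We write $\overline E_K(T|x)$ for the same quantity with the training sequence fixed at $x$.

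### A. Previous Work

The tests of [11], [12] stop when, for some recent segment, its code length under the estimate $\hat\mu_0$ exceeds its universal code length by a threshold plus a drift term. Theorem 6 of [12] states that, conditionally on the training sequence, Lorden's delay is asymptotically within a factor $1+\vartheta$ of $\log\gamma/D$, for any chosen $\vartheta>0$.

Independence ensures there that the post-change data still have law $\mu_1$ after conditioning on the past. Lai [5] instead assumes a law of large numbers for the conditional log-likelihood ratio, uniformly in the past. Neither property is available uniformly over the couplings in (6).

## III. Modified CUSUM Tests For Dependent Sources

In this section $n_0/\log\gamma\to\infty$ and $\gamma$ is large.

### A. Estimating Pre-change Distribution

Let $N(b,a)$ count the pair $(b,a)$ in the training sequence, and put

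$$\hat\mu_0(a|b)=\frac{N(b,a)+1}{\sum_{a'}N(b,a')+|\mathcal X|},\qquad\hat\mu_0(v_1^n)=\prod_{i=2}^n\hat\mu_0(v_i|v_{i-1}).$$

Let $\lambda=\max\{(\log\gamma/n_0)^{1/3},1/\log\gamma\}$, so that $\lambda\to0$ and $n_0\lambda^2/\log\gamma\to\infty$. Let $G$ be the set of training sequences for which $|\log\hat\mu_0(a|b)-\log\mu_0(a|b)|\le\lambda$ for all $a,b$. Applying (2) to the pair counts gives

$$\epsilon_0:=\mu_0(G^c)\le Ce^{-cn_0\lambda^2}\le\gamma^{-4}.\tag{8}$$

### B. Tests

The *type* $\tau(v)$ of a word $v$ is the set of words with the same length, first symbol and pair counts. The number $\omega_n$ of types of length $n$ is at most $|\mathcal X|n^{|\mathcal X|^2}$. We use the ideal length of the enumerative code [20],

$$L(v)=\log|\tau(v)|+\log\omega_n,\qquad v\in\mathcal X^n.$$

It satisfies Kraft's inequality for each $n$. A Markov source is constant on each type, so $L(v)\le-\log\mu_1(v)+\log\omega_n$. Our statistic is

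$$W_n=\max_{1\le k\le n}\big(-L(X_k^n)-\log\hat\mu_0(X_k^n)-2\lambda(n-k+1)\big).\tag{9}$$

This is the statistic of [12], with a smoothed estimate and a vanishing drift charged to each symbol of the segment. Put $\eta=\log\gamma+2\log\log\gamma$.

**Test 1 ($r$ coins):** Let $H=2^{\lceil\log\gamma\rceil+2}$. Discard coins if necessary so that $2^r\le H$, and put $M=H2^{-r}$. Let $\xi$ be uniform on $\{0,\dots,2^r-1\}$. Let $\zeta\in\{1,\dots,M\}$ be congruent modulo $M$ to the lexicographic rank of the training sequence in its type, in the manner of Elias [21]. With the deadline $\Theta=M\xi+\zeta$ and $g=3\log\log\gamma$, set

$$T_1=\min\big\{\Theta,\ \inf\{n\le H:W_n\ge\log(H-n+1)+g\}\big\}.\tag{10}$$

**Test 2 (random threshold):** Let $\xi$ be exponential with mean one, let $\beta=1/(4\gamma)$, and let $R_n=(W_n-\eta)^+$. Set

$$T_2=\inf\{n\ge1:R_n+\beta n\ge\xi\}.\tag{11}$$

**Test 3 (fixed threshold):** Set $T_3=\inf\{n\ge1:W_n\ge\eta\}$.

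### C. Behaviour Under Pre-change Distribution

**Lemma 2:** For every training sequence $x\in G$, every $n$ and every real $\theta$,

$$P_0(W_n\ge\theta\mid x)\le2^{1-\theta}\log\gamma.\tag{12}$$

*Proof:* Suppose a word $v$ of length $l$ makes the expression in (9) at least $\theta$. Then

$$P_0(X_{n-l+1}^n=v\mid x)\le2^{\lambda l}\hat\mu_0(v)\le2^{-\theta-\lambda l-L(v)}.$$

Sum over $v$ by Kraft's inequality, and then over $l$. The result is at most $2^{-\theta}/(2^\lambda-1)\le2^{1-\theta}\log\gamma$. ∎

**Lemma 3:** We have $T_1,T_3\in S_\gamma^{\rm loc}$ and $T_2\in S_\gamma^{\rm cond}$. Moreover,

$$P_0(T_1\ge m)\ge\frac{H-m+1}{4H}\quad(1\le m\le H),\tag{13}$$

$$P_0(T_2\ge m)\ge\tfrac12e^{-\beta(m-1)}\quad(m\ge1).\tag{14}$$

*Proof:* Put $\delta=2/(\gamma\log\gamma)$. By (12), $P_0(T_3=n)\le\delta+\epsilon_0\le1/\gamma$.

For Test 1, the training sequence is uniform given its type $\tau$. So each value of $\zeta$ has conditional probability within $1/|\tau|$ of $1/M$. By (1), $E_0[1/|\tau|]\le\omega_{n_0}(1-p)^{n_0}\le\gamma^{-2}$. Hence

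$$\frac1{2H}\le P_0(\Theta=n)\le\frac2H,\qquad1\le n\le H.$$

Given the seed and a training sequence in $G$, the threshold in (10) is reached at time $n$ with probability at most $2/((H-n+1)\log^2\gamma)$. Since $P_0(\Theta\ge n)\le2(H-n+1)/H$,

$$P_0(T_1=n)\le\frac2H+\frac4{H\log^2\gamma}+\epsilon_0\le\frac1\gamma.$$

Summed over $n\le H$, these conditional probabilities give $O(1/\log\gamma)$. Thus $P_0(T_1\ge m)\ge(1-o(1))(P_0(\Theta\ge m)-\epsilon_0)$, which yields (13).

For Test 2, put $I_0=0$ and $I_n=\max_{1\le k\le n}(R_k-\beta(n-k))\ge0$. Given the data, $T_2>n$ has probability $e^{-\beta n-I_n}$. Integrating (12) gives $E_0[(R_k-\theta)^+1_G]\le2\delta2^{-\theta}$ for $\theta\ge0$. Therefore

$$E_0[I_n1_G]\le2\delta\sum_{i\ge0}2^{-\beta i}=O(1/\log\gamma)$$

uniformly in $n$. Now (14) follows from $e^{-I_n}\ge(1-I_n)1_G$.

Finally, $T_2=n$ requires $\beta(n-1)<\xi\le\beta n+R_n$. Hence, by (14),

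$$P_0(T_2=n)\le e^{-\beta(n-1)}(\beta+2\delta+\epsilon_0)\le\frac{e^{-\beta(n-1)}}{2\gamma}\le\frac{P_0(T_2\ge n)}\gamma.\qquad∎$$

### D. Behaviour Under Post-change Distribution

For $v\in\mathcal X^n$, define $Y_n(v)=-L(v)-\log\mu_0(v)-3\lambda n+\log p$. On $G$ we have $\hat\mu_0(v)\le2^{\lambda n}\mu_0(v)/p$. So after a change at $m$,

$$W_{m+n-1}\ge Y_n(V_m^{m+n-1})\quad\text{on }G.\tag{15}$$

The right side depends on $V$ alone, so its law is the same under every coupling.

**Lemma 4:** For each $\epsilon\in(0,B)$ there is $c>0$ such that, for all large $\gamma$, all large $n$ and all real $\theta$,

$$\mu_1\big(Y_n<n(D-\epsilon)\big)\le2^{-cn},\tag{16}$$

$$\mu_1(Y_n<\theta)\le2^{\theta-n(B-\epsilon)}.\tag{17}$$

*Proof:* For large $\gamma$ and $n$ we have $Y_n(v)\ge\log(\mu_1(v)/\mu_0(v))-n\epsilon/2$. So (16) follows from (2).

For (17), both sources are constant on types, so

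$$\sum_v|\tau(v)|\mu_0(v)\mu_1(v)=\sum_\tau\Big(\sum_{v\in\tau}\sqrt{\mu_0(v)\mu_1(v)}\Big)^2=O(2^{-nB})$$

by (4). Thus $E_{\mu_1}2^{-Y_n}=O(\omega_n2^{3\lambda n-nB})$, and Markov's inequality applies. ∎

Bound (17) is a form of the error trade-off of Hoeffding's test [22]. The next lemma limits what a finite-state coupling can reveal about the future of $V$, however small its transition probabilities are.

**Lemma 5:** In a $K$-state coupling, for every state $z$ of positive probability, every $n\ge K$ and every $v\in\mathcal X^n$,

$$P(V_1^n=v\mid Z_0=z)\le\Big(\frac{en}{pK}\Big)^K\mu_1(v).\tag{18}$$

*Proof:* We first bound loops. Let $z'$ be a state of positive probability with $V$-output $b$. For a word $w$ of length $l\ge1$, put $\theta=P(V_1^l=w,Z_l=z'\mid Z_0=z')$. If $\theta>0$, then $w$ ends in $b$. Repeating the loop $i$ times gives

$$P(Z_0=z')\,\theta^i\le\mu_1(bw\cdots w)\le\mu_1(w|b)^i.$$

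Letting $i\to\infty$, we get

$$\theta\le\mu_1(w|b).\tag{19}$$

Now decompose a path $Z_0^n$ at its last exits. Put $t_0=0$. As long as $t_i\le n$, let $t_{i+1}-1$ be the last time in $[0,n]$ at which the path visits $Z_{t_i}$. The states $Z_{t_i}$ are distinct, so the procedure ends with $t_{j+1}=n+1$ for some $j<K$.

Fix $t_1<\dots<t_j$, and let $v_0$ be the $V$-output of $z$. Apply the Markov property and (19) to each interval $[t_i,t_{i+1}-1]$. The conditional probability of these times together with the output $v$ is at most

$$\prod_{t\in[1,n]\setminus\{t_1,\dots,t_j\}}\mu_1(v_t|v_{t-1})\le p^{-j-1}\mu_1(v)\le p^{-K}\mu_1(v).$$

There are at most $\sum_{j<K}\binom nj\le(en/K)^K$ choices of the times. ∎

## IV. Performance Bounds

The first two lower bounds rest on one observation. When few pasts let a test survive, a coupling can attach misleading data to all of them without altering the law of $V$.

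**Lemma 6:** Let $T$ be any test and let $\epsilon>0$.

(a) There is a sequence $\delta_n\to0$, not depending on $T$, such that under the independent coupling, for $m_0\le m$ with $s_{m_0}>0$,

$$P_m(m\le T<m+n\mid T\ge m_0)\le\delta_n+p^{-1}2^{n(D+\epsilon)}P_0(m\le T<m+n\mid T\ge m_0).\tag{20}$$

(b) If $s_m$ does not tend to zero, then $\Delta(T)=\infty$.

(c) Suppose each seed value has probability at least $\pi>0$. Fix $m$ with $s_m>0$. For each past $x=x_{1-n_0}^{m-1}$, let $q(\cdot|x)$ be a law on $\mathcal X^n$ such that

$$s_m\,q(v|x)\le\pi\,\mu_1(v)\quad\text{for all }v.\tag{21}$$

Then there is a coupling under which $V_m^{m+n-1}$ has law $q(\cdot|x)$, given any seed value and past $x$ for which $T\ge m$.

*Proof:* (a) Let $\delta_n=\mu_1\{v:\mu_1(v)>2^{n(D+\epsilon)}\mu_0(v)\}$, which tends to zero by (2). Every other $v$ satisfies $\mu_1(v)\le p^{-1}2^{n(D+\epsilon)}\mu_0(v|x)$ by (1).

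(b) Under the independent coupling, $P_m(T<m+n\mid T\ge m)\le p^{-n}(s_m-s_{m+n})/s_m$. For each fixed $n$ this tends to zero as $m\to\infty$.

(c) Let $A$ be the set of pasts for which $T\ge m$ for at least one seed value. Then $\mu_0(A)\le s_m/\pi$. By (21),

$$v\mapsto\mu_1(v)-\sum_{x\in A}\mu_0(x)q(v|x)$$

is a nonnegative measure of mass $\mu_0(A^c)$. Draw the past $x$ from $\mu_0$. Draw $V_m^{m+n-1}$ from $q(\cdot|x)$ if $x\in A$, and from the normalization of this measure otherwise. The block has law $\mu_1$. Draw the remaining coordinates of $U$ and $V$ from their conditional laws under $\mu_0$ and $\mu_1$. ∎

**Theorem 1:** Let $\mu_0\ne\mu_1$ be stationary first-order Markov sources with positive transition probabilities. For integers $r=r(\gamma)\ge0$, put

$$d(\gamma,r)=\max\Big\{\frac{\log\gamma}D,\ \frac{\log\gamma-r}B\Big\}.\tag{22}$$

As $\gamma\to\infty$, every $T\in S_\gamma^{\rm loc}$ that tosses $r$ coins has $\Delta(T)\ge(1-o(1))d(\gamma,r)$, whatever its training length. If $n_0/\log\gamma\to\infty$, then $T_1\in S_\gamma^{\rm loc}$ for large $\gamma$ and $\Delta(T_1)\sim d(\gamma,r)$.

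*Proof:* We begin with the lower bound. Apply (20) with $m_0=m=1$ and $n=\lfloor\log\gamma/(D+2\epsilon)\rfloor$. Since $P_0(T\le n)\le n/\gamma$, we get $P_1(T\le n)\to0$. As $\epsilon$ is arbitrary, for any seed,

$$\Delta(T)\ge(1-o(1))\log\gamma/D.\tag{23}$$

For the second term of (22) we may assume $\log\gamma-r\ge(B/D)\log\gamma$. By Lemma 6(b) we may also assume $s_m\to0$. Put $n=\lfloor(\log\gamma-r)/(B+3\epsilon)\rfloor$, which tends to infinity.

Let $Q$ be as in Lemma 1 and put $d_i=D(Q\|\mu_i)$. By (2), the words $v\in\mathcal X^n$ with $Q(v)\le\frac122^{n(d_i+\epsilon)}\mu_i(v)$ for both $i=0,1$ have $Q$-probability at least $1/2$. Let $q$ be $Q$ conditioned on these words. Then

$$q(v)\le2^{n(d_i+\epsilon)}\mu_i(v),\qquad i=0,1.\tag{24}$$

Put $\sigma=2^{-r-n(d_1+\epsilon)}<1$. Since $d_0+d_1=B$,

$$\gamma\sigma\ge2^{n(d_0+2\epsilon)}\ge2.\tag{25}$$

Let $m$ be the first index with $s_m\le\sigma$. The survival probability falls by at most $1/\gamma$ in each step, so $s_m\ge\sigma/2$.

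By (24) with $i=1$, condition (21) holds with $\pi=2^{-r}$. Take the coupling of Lemma 6(c). Using (24) with $i=0$, then (1) and (25),

$$P_m(T<m+n\mid T\ge m)\le\frac{2^{n(d_0+\epsilon)}}p\cdot\frac{n/\gamma}{\sigma/2}\le\frac{2n}p2^{-n\epsilon}\to0.$$

So $\Delta(T)\ge(1-o(1))n$. Letting $\epsilon\to0$ proves the lower bound.

For the upper bound, fix any coupling and $m\le H$, and put $j=H-m+1$. Given $(U,V)$, at most $\lceil j/M\rceil$ seed values give $\Theta\ge m$. Hence

$$P_m(\Theta\ge m\mid U,V)\le(j+M)/H.\tag{26}$$

By (15), the event $T_1\ge m+n$ requires $\Theta\ge m$ together with either $G^c$ or $Y_n<\log j+g$. Using (26), (13) and then (17), for large $n$,

$$\begin{aligned}P_m(T_1\ge m+n\mid T_1\ge m)&\le4\Big(1+\frac Mj\Big)\big(\mu_1(Y_n<\log j+g)+\epsilon_0\big)\\&\le4\mu_1(Y_n<\log H+g)+4M2^{g-n(B-\epsilon)}+8H\epsilon_0.\end{aligned}\tag{27}$$

The falling threshold has cancelled the factor $1/j$. Put

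$$n_1=\Big\lceil\max\Big\{\frac{\log H+g}{D-\epsilon},\ \frac{\log M+g}{B-\epsilon}\Big\}\Big\rceil.$$

By (16) and (8), the sum of (27) over $n_1\le n\le H$ is $O(1)$. Since $T_1\le H$, we get $\Delta(T_1)\le n_1+O(1)$. Finally $\log M\le(\log\gamma-r)^++3$ and $g=o(\log\gamma)$. Let $\epsilon\to0$. ∎

Lai's constraint with window $w$ is $\sup_nP_0(n\le T<n+w)\le\alpha$. This class lies between $S^{\rm loc}_{w/\alpha}$ and $S^{\rm loc}_{1/\alpha}$. So its optimal delay is asymptotic to $d(1/\alpha,r)$ whenever $\log w=o(|\log\alpha|)$.

**Theorem 2:** Let $\mu_0,\mu_1$ be as in Theorem 1. For every $\gamma>1$, every $T\in S_\gamma^{\rm cond}$ whose seed takes finitely many values satisfies

$$\Delta(T)\ge\gamma.\tag{28}$$

If $n_0/\log\gamma\to\infty$, then $T_2\in S_\gamma^{\rm cond}$ for large $\gamma$ and, allowing arbitrary seeds in the infimum,

$$\Delta(T_2)\sim\inf_{T\in S_\gamma^{\rm cond}}\Delta(T)\sim\frac{\log\gamma}D.\tag{29}$$

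*Proof:* For $T\in S^{\rm cond}_\gamma$ all $s_m$ are positive, and by Lemma 6(b) we may assume $s_m\to0$. Let $\pi$ be the least positive probability of a seed value. Given $n$, choose $m$ with $s_m\le\pi p^n$. Then $q(v|x)=\mu_0(v|x)$ satisfies (21).

Under the resulting coupling, a test that survives until $m$ sees $n$ more symbols with exactly the pre-change law. Therefore

$$\Delta(T)\ge\sum_{i=0}^n\frac{s_{m+i}}{s_m}\ge\sum_{i=0}^n(1-1/\gamma)^i.$$

Letting $n\to\infty$ gives (28).

For Test 2, the event $T_2\ge m+n$ requires $\xi>\beta(m+n-1)+R_{m+n-1}$. By (14), (15) and (16), under any coupling and for $n\ge\eta/(D-\epsilon)$,

$$\begin{aligned}P_m(T_2\ge m+n\mid T_2\ge m)&\le2e^{-\beta n}E_me^{-R_{m+n-1}}\\&\le2\epsilon_0e^{-\beta n}+2\cdot2^{-cn}+2e^{\eta-n(D-\epsilon)}.\end{aligned}$$

The sum over these $n$ is $O(1)$, so $\Delta(T_2)\le\eta/(D-\epsilon)+O(1)$. Together with (23), this proves (29). ∎

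We now turn to Lorden's criterion. We need a small stationary coupling in which a chosen word $u$ in $U$ announces a chosen word $y$ in $V$, while both marginal laws stay exact.

Fix an integer $C_0$ with $(1-p)^{C_0}\le p^3$. For $u\in\mathcal X^{C_0\ell}$, put $w=\lceil p^{-2\ell}\rceil$. Call the past $U_{-\infty}^{m-1}$ *clean* if an occurrence of $u$ ends at time $m-1$ and none ends in $[m-1-w,m-2]$.

**Lemma 7:** For all large $\ell$, all $u\in\mathcal X^{C_0\ell}$ and all $y\in\mathcal X^\ell$, there is a coupling with at most $|\mathcal X|^2(C_0+5)\ell$ states such that the following holds. For almost every clean past, every $0\le n\le\ell^3$ and every $F\subset\mathcal X^n$,

$$P\big(V_m^{m+\ell-1}\ne y\ \text{ or }\ V_{m+\ell}^{m+\ell+n-1}\in F\ \big|\ U_{-\infty}^{m-1}\big)\le\mu_1(F)/p+o(1).\tag{30}$$

The term $o(1)$ tends to zero uniformly as $\ell\to\infty$.

*Proof:* We run a controller forwards along $U$, and then generate $V$ backwards.

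*The controller.* Let $\kappa=\ell^{-4}$. Using fresh randomness, mark time $t$ with probability $\kappa/(|\mathcal X|\mu_0(U_t|U_{t-1}))$. Given everything before $t$, a mark occurs with probability $\kappa$, and at a mark $U_t$ is uniform.

The controller divides time into blocks. A block begins with *waiting* steps, up to and including the first mark. An independent integer $J\in\{0,\dots,\ell\}$ is then drawn, with $P(J\ge i)=p^i$.

- If $J=\ell$, the controller makes *search* steps until $u$ appears among the symbols of $U$ emitted during this search. It then makes $\ell$ *write* steps, labelled $y_1,\dots,y_\ell$.
- If $J<\ell$, it makes one *miss* step, labelled $y_{\ell-J}$. It then makes $J$ write steps, labelled $y_{\ell-J+1},\dots,y_\ell$.

This ends the block. Waiting uses two states (marked and unmarked), and the miss and write steps use $2\ell$. The search uses $C_0\ell+1$ states, recording the longest prefix of $u$ just read [23]. Thus $\Gamma_t=(U_t,\text{controller state})$ is a finite Markov chain. We take a stationary version of it, in which $U$ has law $\mu_0$.

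The source $U$ regenerates at marks. So a block's waiting time, value of $J$ and search time are independent of everything before the block, and have a fixed law. The blocks therefore form a stationary renewal sequence.

*The second source.* Given $\Gamma$, generate $V$ from right to left with fresh randomness.

- At a write step, $V_t$ is the label.
- At a miss step with label $b$, draw $V_t=a$ with probability $(\tilde\mu_1(a|V_{t+1})-p1_{\{a=b\}})/(1-p)$.
- At all other steps, draw $V_t$ from $\tilde\mu_1(\cdot|V_{t+1})$.

This is well defined because write steps occur at arbitrarily late times. The process $Z_t=(\Gamma_t,V_t)$ is stationary and Markov in reversed time, hence Markov. It has at most $|\mathcal X|^2(C_0\ell+2\ell+3)$ states.

We check that $V$ has law $\mu_1$. The blocks preceding the one that covers time 0 are i.i.d. and independent of the later blocks. Read one of them from right to left, revealing $J$ by tosses of a coin with success probability $p$. Until the first failure or the $\ell$th success, each step is a write with probability $p$ and otherwise a miss with the same label. The mixture of the two rules is exactly $\tilde\mu_1(\cdot|V_{t+1})$. The remaining steps of the block use this kernel directly.

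Hence, from a block boundary leftwards, $V$ is a Markov chain with kernel $\tilde\mu_1$. Its word frequencies converge almost surely to those of $\mu_1$. By stationarity and bounded convergence, its law is $\mu_1$.

*Proof of (30).* Condition on the whole of $U$, with a clean past, and on the controller state at time $m-1-w$. Later marks are then independent, each with probability at least $\kappa/|\mathcal X|$. The expected time until a search is in progress is therefore $O(p^{-\ell}\ell^4)=o(w)$.

By Markov's inequality, with probability $1-o(1)$ a search is in progress at some time in $[m-1-w,m-C_0\ell]$. Since the past is clean, this search ends exactly at $m-1$, and then $V_m^{m+\ell-1}=y$.

Now average over the future of $U$. The next waiting period lasts at least $n$ steps with probability at least $1-n\kappa=1-o(1)$. On these events, given $\Gamma$ and $V_{m+\ell+n}$, the $n$ symbols after $y$ equal $v$ with probability

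$$\mu_1(v)\,\frac{\tilde\mu_1(v_n|V_{m+\ell+n})}{\mu_1(v_n)}\le\frac{\mu_1(v)}p.$$

Summing over $v\in F$ gives (30). ∎

**Theorem 3:** Let $\mu_0,\mu_1$ be as in Theorem 1. There is $c_0>0$, and for each $\vartheta\in(0,1)$ there is $C_\vartheta$, such that the following holds for all large $\gamma$ and all $|\mathcal X|^2\le K\le\gamma$. Every deterministic $T\in S_\gamma$, whatever its training length, satisfies

$$\overline E_K(T)\ge(1-\vartheta)\frac{\log\gamma}D+c_0K.\tag{31}$$

If $n_0/\log\gamma\to\infty$, then $T_3\in S_\gamma$ and, for every training sequence $x\in G$,

$$\overline E_K(T_3|x)\le(1+\vartheta)\frac{\log\gamma}D+C_\vartheta K.\tag{32}$$

*Proof:* We prove (32) first. Fix $\epsilon$ and take $c$ from (16). Choose $C_\vartheta\ge1$ so large that $(en/(pK))^K\le2^{cn/2}$ whenever $n\ge C_\vartheta K$.

Given the observed past, the law of $V_m^{m+n-1}$ is a mixture of the laws in Lemma 5. By (15), (16) and (18), the conditional probability of $T_3\ge m+n$ is at most $2^{-cn/2}$ once $n\ge\max\{\eta/(D-\epsilon),C_\vartheta K\}$. Summing over $n$, with $\epsilon$ small, gives (32).

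For (31), note that for every integer $1\le h<\gamma/2$ there is $m_0$ with $s_{m_0}>0$ and

$$P_0(T<m_0+h\mid T\ge m_0)\le2h/\gamma.\tag{33}$$

Otherwise $P_0(T>ih)\le(1-2h/\gamma)^i$ for all $i$, which gives $E_0T\le\gamma/2$. This step is from [5]. Put

$$\ell=\Big\lfloor\frac K{|\mathcal X|^2(C_0+5)}\Big\rfloor,\qquad n=\begin{cases}\lfloor\log\gamma/(D+2\epsilon)\rfloor,&K\le\log^2\gamma,\\0,&K>\log^2\gamma.\end{cases}$$

Suppose $\ell<\sqrt{\log\gamma}$. Apply (33) with $h=n$, and then (20) with $m=m_0$. The independent coupling gives $\overline E_K(T)\ge(1-o(1))n$. This suffices, since $K=o(\log\gamma)$.

Suppose now $\ell\ge\sqrt{\log\gamma}$, so that $n\le\ell^3$. Apply (33) with $h=(C_0+1)\ell+n$, and put $m=m_0+C_0\ell$. Consider the following experiment.

1. Draw $U_{-\infty}^{m-1}$ from $\mu_0$ conditioned on $T\ge m_0$, and put $u=U_{m_0}^{m-1}$.
2. Draw $y\in\mathcal X^\ell$ from $\mu_0(\cdot|U_{m-1})$.
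3. Draw the post-change data from the coupling of Lemma 7 for $(u,y)$, conditioned on this past.

Given the observed part $x$ of the past and the word $y$, the unobserved part has its conditional law under $\mu_0$ given $x$. So the mean of $(T-m+1)^+$ in this experiment is an average of conditional delays appearing in (7). It is therefore at most $\overline E_K(T)$.

For each shift $1\le i\le w$, the probability that $U_t=U_{t-i}$ for all $t\in[m_0,m-1]$ is at most $(1-p)^{C_0\ell}\le p^{3\ell}$. Hence the past is clean with probability $1-o(1)$. By (33), the test stops on the sequence $xy$ with probability at most $2h/\gamma$.

Let $F$ be the set of $v\in\mathcal X^n$ such that $m+\ell\le T<m+\ell+n$ on the sequence $xyv$. By (30), in the experiment,

$$P(T<m+\ell+n)\le o(1)+2h/\gamma+p^{-1}E\mu_1(F).\tag{34}$$

If $K\le\log^2\gamma$, then $h=O(\log^2\gamma)$. The quantity $E\mu_1(F)$ is the left side of (20) for an independent change at $m+\ell$, so

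$$E\mu_1(F)\le\delta_n+p^{-1}2^{n(D+\epsilon)}\,2h/\gamma\to0.$$

Thus $\overline E_K(T)\ge(1-o(1))(\ell+n)$.

If $K>\log^2\gamma$, then $F$ is empty and $h\le K/4\le\gamma/4$. So (34) gives $\overline E_K(T)\ge(1/2-o(1))\ell$, and here $\log\gamma=o(\ell)$.

In both cases, for small $\epsilon$, we get $\overline E_K(T)\ge(1-\vartheta)\log\gamma/D+\ell/3$. This proves (31). ∎

If $\mu_0$ is known, its transition probabilities can replace the estimates, and (32) then holds without conditioning on $G$. Hence, over deterministic tests and for $|\mathcal X|^2\le K\le\gamma$,

$$\inf_{T\in S_\gamma}\overline E_K(T)\sim\frac{\log\gamma}D\quad\text{if and only if}\quad K=o(\log\gamma).\tag{35}$$

## V. Conclusion and Future Work

For first-order Markov sources with positive transition probabilities, the independence assumption of [12] can be replaced, under Lorden's criterion, by any stationary coupling with $o(\log\gamma)$ states. No test tolerates all couplings with order $\log\gamma$ states. Under Pollak's criterion and a local false alarm constraint, the assumption can be dropped at no first-order cost, but only by randomized tests. A deterministic test loses the factor $D/B$ under Lai's constraint and has delay at least $\gamma$ under the conditional one.

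Three questions remain open here. We have not found the exact constant in Theorem 3 when $K$ is proportional to $\log\gamma$. We do not know whether the lower bounds of Theorems 1 and 2 persist when only jointly stationary couplings are allowed. Sources with forbidden transitions are also not covered.
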